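# On the Number of Identifiable Latent Variables in Partially Observed Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observed linear causal model, latent variables may cause one another, and the coefficients of their edges can sometimes be recovered from the observed covariance. We ask how many latent variables such a model can contain if all of its parameters are to be identifiable from $n$ observed variables. We show that the maximum is exactly $\lfloor (n+1)(n-2)/4\rfloor$ for every $n\ge3$, and that it is attained by a graph in which no variable has more than two parents or three children. By comparison, requiring two pure children per latent variable permits fewer than $n$, and independent factors permit at most $n(n-1)/6$. We also determine the asymptotic maximum for every fixed depth of the latent hierarchy, and show that quadratically many latent variables remain identifiable when the structure is unknown. Finally, we give a closed-form estimator for our fixed-depth models that needs $O(n^2\log n)$ samples, and prove that no model with quadratically many latent variables can do with a smaller order.

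## 1 Introduction and Related Work

A linear causal model is specified by a directed acyclic graph (DAG), its edge coefficients, and its noise variances. If the graph is known and every variable is measured, regression recovers the parameters. In many applications, however, some variables are latent, and their parameters must be inferred from the dependence they induce among the measurements.

One line of work identifies effects between observed variables despite latent confounding [11, 3, 13], recently for arbitrarily structured latent variables [18]. Another, factor analysis, identifies the effects of latent factors on their indicators [1, 4, 19]. Dong et al. [8] studied the general problem of identifying every coefficient, including those of edges between latent variables. They described its scaling, sign and orthogonal indeterminacies, and gave sufficient graphical conditions. Like the conditions for structure identifiability [14, 7] on which they build, theirs rely on pure children.

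These conditions do not tell us how large an identifiable latent system can be. For factor analysis with unrestricted loadings, the classical answer is the Ledermann bound [15, 4], which is smaller than the number of observed variables. To our knowledge, the question has not been asked for the models of [8]. We answer it exactly. Our contributions are the following.

- We prove that the largest number of latent variables in an identifiable model with $n\ge 3$ observed variables is $\lfloor (n+1)(n-2)/4\rfloor$. Our extremal graphs are explicit and have bounded degree (Theorem 1).
- We determine the asymptotic maximum for each fixed depth. For depths $1,2,3,\dots$ it is $n^2/6,\ 2n^2/9,\ 5n^2/21,\dots$ (Theorem 2). We also give graphs with $n^2/16$ latent variables whose structure is identifiable as the unique sparsest explanation of the covariance among all DAGs (Theorem 3).
- We give a closed-form estimator for the fixed-depth graphs, and a matching lower bound on sample size that holds for every graph (Theorems 4 and 5).

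All proofs are in Appendix A. Appendix B credits the techniques that we borrow.

## 2 Preliminaries

### 2.1 Problem Setting

**Definition 1 (Partially Observed Linear Causal Models [8]).** Let $\mathcal G$ be a DAG with $n$ observed variables, $m$ latent variables and $e$ edges. The variables satisfy
$$V_i=\sum_{V_j\in \mathrm{Pa}(V_i)}f_{j,i}V_j+\epsilon_i ,$$
where all edge coefficients $f_{j,i}$ are nonzero, and the $\epsilon_i$ are independent centered Gaussian variables with positive variances.

We assume that no latent variable is isolated, since an isolated one has no coefficient to identify. As in [8], we remove the scaling indeterminacy by giving latent noise terms unit variance. The parameter $\theta$ then consists of the $e$ coefficients and the $n$ observed noise variances. We write $\Sigma(\theta)=(\sigma_{ij})$ for the covariance matrix of the observed variables.

Changing the signs of all edges at one latent variable leaves $\Sigma$ unchanged. Parameters related by such changes are equal *up to group sign*.

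**Definition 2 (Identifiability).** $\mathcal G$ is *identifiable* if, for Lebesgue almost all $\theta$, every $\theta'$ with $\Sigma(\theta')=\Sigma(\theta)$ equals $\theta$ up to group sign. It is *everywhere identifiable* if this holds for all $\theta$.

The *depth* of $\mathcal G$ is the largest number of nodes on a directed path of latent variables. Let $M(n)$ be the largest $m$ among identifiable graphs with $n$ observed variables. Let $M_h(n)$ be the same maximum over graphs of depth at most $h$.

### 2.2 Framework Comparison

Each existing framework imposes a ceiling on $m$.

Theorem 5 of [8] requires every latent variable to have two pure children, that is, children with no other parent. These $2m$ children are distinct and do not include the first latent variable in a causal order. Hence $2m\le m+n-1$, so $m\le n-1$.

In sparse factor analysis, the matching criterion forces a triangular loading pattern [19, Corollary 4.12], and hence $m\le n$. In general, independent factors need three children each [19, Remark 2.4], so counting parameters gives $m\le n(n-1)/6$. Placing one factor on each triple of a Steiner triple system attains this value by the classical three-indicator formula, and we claim no novelty for that case.

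| Setting | Ceiling on $m$ | $n=6$ | $n=10$ | $n=50$ |
|---|---|---|---|---|
| Unrestricted loadings | $(n-m)^2\ge n+m$, $m<n$ | 3 | 6 | 40 |
| Two pure children each | $n-1$ | 5 | 9 | 49 |
| Independent sparse factors | $\lfloor n(n-1)/6\rfloor$ | 5 | 15 | 408 |
| All DAGs (attained, Theorem 1) | $\lfloor (n+1)(n-2)/4\rfloor$ | 7 | 22 | 612 |

## 3 Identifiability Theory

### 3.1 Necessary Conditions

**Proposition 1 (Necessary Conditions for Identifiability).** *If $\mathcal G$ is identifiable, then:*

1. *$e\le\binom n2$;*
2. *every latent variable has at least two children;*
3. *every latent variable without parents has at least three children.*

**Remark 1 (Implication of Proposition 1).** If $m\ge1$, some latent variable has no latent parent. It must have an observed parent or a third child. Therefore
$$2m+1\le e\le\binom n2 ,\qquad\text{so}\qquad m\le\frac{(n+1)(n-2)}4. \tag{1}$$

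A graph that reaches this bound has at most one more equation than it has unknowns. Even when such a system has finitely many solutions, they need not agree up to sign. For example, three factors with six indicators, a case at the Ledermann bound, can have two essentially different solutions [19, Example 3.8]. The main task is therefore to attain (1) with a unique solution.

### 3.2 The Maximum Number of Latent Variables

**Theorem 1 (Exact Maximum).** *For every $n\ge3$,*
$$M(n)=\left\lfloor\frac{(n+1)(n-2)}4\right\rfloor .$$
*The maximum is attained by a graph with the following properties.*

1. *Every variable has at most two parents, and observed variables have no children.*
2. *One latent variable has three children, and every other has two.*
3. *The squared edge coefficients and the noise variances are rational functions of $\Sigma$.*

The graphs are built by two operations. To *hide* an observed variable is to declare it latent while keeping its structural equation.

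**Definition 3 (Layer).** Choose distinct observed variables $X_{i_1},\dots,X_{i_p}$, with $p\ge1$, and a new index $i_0$. Hide the chosen variables, rename them $L_1,\dots,L_p$, and introduce the observed variables
$$
\begin{aligned}
X'_{i_0}&=b_1L_1+\epsilon'_0,\\
X'_{i_j}&=L_j+b_{j+1}L_{j+1}+\epsilon'_j\qquad(1\le j<p),\\
X'_{i_p}&=L_p+\epsilon'_p .
\end{aligned}\tag{2}
$$

**Definition 4 (Link).** Choose distinct childless observed variables $X_u$ and $X_a$. Hide $X_u$ and rename it $L$. Introduce the observed variable $X'_u=L+\epsilon'$, and add an edge $L\to X_a$, so that $X'_a=X_a+bL$.

The unit coefficients here only fix the scales of the new latent variables (Appendix A.2).

A layer adds one observed variable and $p$ latent variables. It can be undone from the covariance if the untouched observed variables provide $p$ instruments, so about half of the observed variables can be hidden at each step. When their number is odd, one covariance equation is left over. A link uses two leftover equations to identify one more latent variable, which makes the count exact.

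**Example 1 (Seven Latent Variables from Six Observed Variables).** For $n=6$ the construction gives
$$
\begin{gathered}
L_1\to L_2,L_4,X_3;\qquad L_2\to L_3,L_5;\qquad L_3\to L_6,X_1;\qquad L_4\to X_1,X_2;\\
L_5\to L_7,X_4;\qquad L_6\to X_4,X_5;\qquad L_7\to X_2,X_6 .
\end{gathered}
$$
Its 15 coefficients are identifiable although $L_4$ has no pure child. The recovery starts from
$$\frac{f_{L_7\to X_2}}{f_{L_7\to X_6}}=\frac{\sigma_{24}\sigma_{35}-\sigma_{25}\sigma_{34}}{\sigma_{46}\sigma_{35}-\sigma_{56}\sigma_{34}} .$$

### 3.3 Hierarchies of Bounded Depth

The graphs of Theorem 1 become deeper as $n$ grows. The next result measures what each additional level contributes. Put $t_h=3\cdot2^{h-1}-2$.

**Theorem 2 (Maximum at Each Depth).** *Every identifiable graph of depth at most $h$ satisfies $m\le t_h(e-2m)$. For fixed $h\ge 1$ and $n\to\infty$,*
$$M_h(n)=\left(\frac{t_h}{2t_h+1}-o(1)\right)\binom n2 .$$
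*This value is attained by graphs $\mathcal T_{h,n}$ that are everywhere identifiable.*

The graph $\mathcal T_{h,n}$ is a union of latent trees that share their observed leaves. Each tree has $t_h$ latent variables and is determined by at most $2t_h+1$ covariances to which no other tree contributes.

**Remark 2 (Implication of Theorem 2).** Letting $h$ grow slowly shows that everywhere identifiability still permits $(1/4-o(1))n^2$ latent variables. The exact maximum, on the other hand, requires unbounded depth. An extremal graph has $e-2m\le2$, so $m\le2t_h$ and $h\ge2\log_2n-O(1)$.

### 3.4 Identifiability of Structure and Parameters Together

So far the graph has been given. The graphs of Theorem 1 impose at most one equality constraint, so such constraints cannot reveal their structure. Nevertheless, the order $n^2$ persists when the structure is unknown.

Let $q\ge3$ be odd. Arrange $n=4q$ observed variables in four *groups*, each indexed by $\mathbb Z_q$. For $x,y\in\mathbb Z_q$, form a *block* from the variables indexed by $x$, $y$, $x+y$ and $x-y$ in the respective groups. Let $\mathcal B_q$ have one latent variable for each block, with an edge to each of its four members.

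**Theorem 3 (Quadratically Many Latent Variables with Unknown Structure).** *The graph $\mathcal B_q$ is identifiable and has $n^2/16$ latent variables. For almost all of its parameters $\theta$, every DAG on the same observed variables that can produce $\Sigma(\theta)$ either has more edges than $\mathcal B_q$ or equals $\mathcal B_q$ up to renaming latent variables.*

The competing DAG may have any number of latent variables and any pattern of edges. No faithfulness assumption is placed on it.

## 4 Parameter Estimation Method

### 4.1 A Closed-Form Estimator

Given $N$ independent observations from $\mathcal T_{h,n}$, we estimate each tree separately. We substitute sample covariances into formulas (4)–(6) of Appendix A.4, and then rescale each latent variable to have unit noise variance. No optimization is required.

**Theorem 4 (Sufficient Sample Size).** *Fix $h$ and $C\ge1$. Suppose that all coefficients of $\mathcal T_{h,n}$ have absolute values in $[1/C,C]$, and that all observed noise variances are at most $C$. There is a constant $c=c(h,C)$ with the following property. If $\gamma,\delta\in(0,1)$ and*
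$$N\ge c\,\gamma^{-2}n^2\log(n/\delta),$$
*then, with probability at least $1-\delta$, the estimator recovers all edge coefficients, up to group sign, with relative error at most $\gamma$.*

### 4.2 Optimality of the Sample Size

**Theorem 5 (Necessary Sample Size for Every Graph).** *Let $\mathcal G$ have $m>8$ latent variables, each with a child, and let $\theta$ be any parameter. Consider the parameters obtained from $\theta$ by multiplying each coefficient by a factor in $[1/2,2]$. Suppose that, under each of them, an estimator based on $N$ samples recovers all $|f_{j,i}|$ with relative error at most $1/4$, with probability at least $1/2$. Then*
$$N\ge\frac{m^2}{18n^2}\log\frac m8 .$$

When $m$ is of order $n^2$, this is of order $n^2\log n$. Thus no other graph with quadratically many latent variables, and no other estimator, improves the dependence on $n$ in Theorem 4.

## 5 Conclusion

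The covariance of $n$ observed variables can identify a model with $\lfloor(n+1)(n-2)/4\rfloor$ latent variables, and no more. Causal edges among latent variables raise the maximum by a factor of $3/2$ over independent factors, asymptotically. Hierarchies of fixed depth come arbitrarily close to this ratio and can be estimated with the optimal order of samples.

## A Proofs

### A.1 Proof of Proposition 1

**Part 1.** The map $\theta\mapsto\Sigma(\theta)$ is polynomial, from an open subset of $\mathbb R^{e+n}$ to a space of dimension $\binom n2+n$. Its Jacobian attains its largest rank on an open set of full measure. If $e>\binom n2$, the constant rank theorem shows that the fiber through each point of this set is infinite. A group sign orbit is finite, so $\mathcal G$ is not identifiable.

In the remaining parts we change noise variances freely and then rescale the latent variables to restore unit noise variances. Rescaling does not change $\Sigma$.

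**Part 2.** A childless latent variable has an incoming edge, whose coefficient does not affect $\Sigma$.

Suppose that $L$ has a single child $V$, with coefficient $f$. For small $s>0$, increase $\operatorname{Var}\epsilon_L$ by $s$ and decrease $\operatorname{Var}\epsilon_V$ by $f^2s$. The variables other than $L$ depend on these two noise terms only through $f\epsilon_L+\epsilon_V$, so $\Sigma$ is unchanged. After rescaling, the coefficient has absolute value $|f|\sqrt{1+s}$ if $V$ is observed, and $|f|\sqrt{(1+s)/(1-f^2s)}$ if $V$ is latent. Both exceed $|f|$.

**Part 3.** Suppose that $L$ has no parents and exactly two children, with coefficients $f_1,f_2$ and noise terms $\epsilon_1,\epsilon_2$. For $\lambda>1$ close to $1$, replace the coefficients by $\lambda f_1$ and $f_2/\lambda$. Add $(1-\lambda^2)f_1^2$ and $(1-\lambda^{-2})f_2^2$ to the respective noise variances. The law of $(f_1L+\epsilon_1,f_2L+\epsilon_2)$ is unchanged, and hence so is $\Sigma$. After rescaling, the first coefficient has absolute value at least $\lambda|f_1|>|f_1|$. ∎

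### A.2 Auxiliary Lemmas

Choose one outgoing edge of every latent variable as its *anchor*. Proceeding in reverse causal order, there is a unique rescaling of the latent variables that makes every anchor coefficient equal to $1$. The resulting *anchored parameter* $\eta$ consists of the other $e-m$ coefficients and all $m+n$ noise variances.

Two values of $\theta$ give the same $\eta$ exactly when they agree up to group sign. On each orthant, $\theta\mapsto\eta$ is a diffeomorphism onto an open set, so preimages of null sets are null.

We treat the $e+n$ entries of $\eta$ as indeterminates. The entries of $\Sigma$ are polynomials in them and generate a subfield $\mathbb R(\Sigma)\subseteq\mathbb R(\eta)$. Ranks and determinants are taken over $\mathbb R(\eta)$. A graph with anchors is *solvable* if $\mathbb R(\Sigma)=\mathbb R(\eta)$. Its *slack* is $\binom n2-e$.

**Lemma 1.** *A solvable graph is identifiable and has property 3 of Theorem 1.*

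*Proof.* There are polynomials $g,g_1,g_2,\dots$ with $g(\Sigma(\eta))\not\equiv0$ and $g(\Sigma(\eta))\,\eta_i=g_i(\Sigma(\eta))$ identically. Outside the null set where $g(\Sigma(\eta))=0$, the equality $\Sigma(\eta')=\Sigma(\eta)$ therefore forces $\eta'=\eta$. Passing back to $\theta$ only multiplies and divides coefficients by square roots of latent noise variances. ∎

Let $I(\mathcal G)$ be the ideal of polynomials in the entries of a symmetric matrix that vanish on all covariance matrices of $\mathcal G$. It is prime, of height $\binom{n+1}2-\operatorname{trdeg}\mathbb R(\Sigma)$. This height is at least the slack, with equality if $\mathcal G$ is solvable.

**Lemma 2 (Nonvanishing Minors).** *Let $\mathcal G$ be solvable, and let $A',B'$ be sets of observed indices with $|A'|=|B'|$ and $|A'\cap B'|\le1$.*

1. *If the slack is $0$, then $\det\Sigma_{A',B'}\ne0$.*
2. *Suppose that the slack is $1$ and $\det\Sigma_{A,B}=0$ for disjoint sets $A,B$. If $|A'|\le|A|$ and $\{A',B'\}\ne\{A,B\}$, then $\det\Sigma_{A',B'}\ne0$.*

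*Proof.* In a symmetric matrix of indeterminates, the $(A',B')$ submatrix has distinct entries, because $|A'\cap B'|\le1$. Its determinant $\Delta_{A',B'}$ is thus irreducible and involves each of those entries.

In the first case $I(\mathcal G)=0$. In the second, $I(\mathcal G)$ is a prime of height one containing the irreducible polynomial $\Delta_{A,B}$, so it is generated by $\Delta_{A,B}$. If $\Delta_{A',B'}\in I(\mathcal G)$, comparing degrees shows that the two determinants are proportional. They then involve the same entries. These form the complete bipartite graph between $A$ and $B$, which forces $\{A',B'\}=\{A,B\}$. ∎

In a layer we anchor $L_j$ at $X'_{i_j}$, and in a link we anchor $L$ at $X'_u$. Old anchors are kept. The new anchored parameter therefore consists of the old one, the new coefficients $b_j$ or $b$, and the new noise variances.

**Lemma 3 (Removing a Layer).** *Let $\mathcal G$ be solvable. Add a layer on $P=\{i_1,\dots,i_p\}$, and let $R$ be the set of other observed indices of $\mathcal G$. If $\Sigma_{P,R}$ has rank $p$, the new graph is solvable.*

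*Proof.* Put $S=\{i_0,\dots,i_p\}$. Let $W$ be the $(p+1)\times p$ coefficient matrix in (2), and let $d_j=\operatorname{Var}\epsilon'_j$. The new covariance satisfies
$$\Sigma'_{R,R}=\Sigma_{R,R},\qquad \Sigma'_{S,R}=W\Sigma_{P,R},\qquad \Sigma'_{S,S}=W\Sigma_{P,P}W^{T}+\operatorname{diag}(d_0,\dots,d_p).\tag{3}$$
By the rank assumption, $\Sigma'_{S,R}$ has the same left kernel as $W$. This kernel is spanned by the vector $y$ with $y_0=1$ and $y_j=(-1)^jb_1\cdots b_j$. Hence the entries of $y$ lie in $\mathbb R(\Sigma')$, and so does each $b_j=-y_j/y_{j-1}$.

Since $W^Ty=0$, we obtain $d_j=(\Sigma'_{S,S}\,y)_j/y_j$. The last $p$ rows of $W$ form a triangular matrix with unit diagonal, so $W$ has a left inverse over $\mathbb R(\Sigma')$. Equation (3) now gives every entry of $\Sigma$, and solvability of $\mathcal G$ gives the old parameters. ∎

**Lemma 4 (Removing a Layer and a Link).** *Let $\mathcal G$ be solvable, with slack $1$ and childless observed variables. Suppose that its observed indices are partitioned as $A\sqcup B\sqcup\{x\}$, where $|A|=|B|=r+1\ge2$ and $\det\Sigma_{A,B}=0$. Add a layer on $B$ with new index $u$, and then a link from $X_u$ to $X_a$ for some $a\in A$. The resulting graph is solvable.*

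*Proof.* Let $\Sigma'$ be the covariance after the layer, and $\Sigma''$ the covariance after the link. Let $i_1$ be the first index of the layer, and put $A_0=A\setminus\{a\}$ and $B_0=B\setminus\{i_1\}$.

By Lemma 2, $\det\Sigma_{B,A_0\cup\{x\}}\ne0$, so the graph after the layer is solvable by Lemma 3. It remains to recover $\Sigma'$, the link coefficient $b$, and the new noise variance $d$ from $\Sigma''$. We use three facts.

(a) The matrix $\Sigma'_{A,B\cup\{u\}}=\Sigma_{A,B}W^T$ has rank at most $r$.

(b) We have $\det\Sigma'_{A_0\cup\{u\},B}=\pm b_1\det\Sigma_{A_0\cup\{i_1\},B}\neq0$. Indeed, up to independent noise terms, $X'_u$ equals $b_1X_{i_1}$ and $X'_B$ is a unit triangular transform of $X_B$. The last determinant is nonzero by Lemma 2.

(c) We have $\det\Sigma'_{A_0,B_0}=\det\Sigma_{A_0,B_0}\ne0$. Indeed, up to independent noise terms, $X'_{B_0}$ is a unit triangular transform of $X_{B_0}$, and Lemma 2 applies again.

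The link changes only the following entries:
$$
\begin{aligned}
\sigma''_{av}&=\sigma'_{av}+b\,\sigma'_{uv}\qquad(v\ne a),\\
\sigma''_{aa}&=\sigma'_{aa}+2b\,\sigma'_{au}+b^2\sigma'_{uu},\\
\sigma''_{uu}&=\sigma'_{uu}+d .
\end{aligned}
$$
By linearity in row $a$ and fact (a),
$$\det\Sigma''_{A,B}=b\,\det\Sigma'_{A_0\cup\{u\},B}=b\,\det\Sigma''_{A_0\cup\{u\},B},$$
where row $u$ takes the position of row $a$. By (b), $b\in\mathbb R(\Sigma'')$. This gives all entries of $\Sigma'$ except $\sigma'_{au}$, $\sigma'_{uu}$ and $\sigma'_{aa}$.

By (a), $\det\Sigma'_{A,B_0\cup\{u\}}=0$. This equation is linear in $\sigma'_{au}$, with a nonzero coefficient by (c), and all its other entries have been recovered. It therefore gives $\sigma'_{au}$. Next, $\sigma'_{uu}=(\sigma''_{au}-\sigma'_{au})/b$. The formulas for $\sigma''_{aa}$ and $\sigma''_{uu}$ then give $\sigma'_{aa}$ and $d$. ∎

### A.3 Proof of Theorem 1

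The upper bound is (1). For every $n\ge3$, we construct a solvable graph $\mathcal G_n$ with $e=2m+1$ and slack $0$ or $1$. Such a graph has $m=\lfloor(\binom n2-1)/2\rfloor$, as required.

Both operations add two edges per new latent variable, so they preserve $e=2m+1$. A layer on $p$ out of $k$ observed variables changes the slack by $k-2p$. A link changes it by $-2$.

Let $\mathcal G_3$ consist of one latent variable with three observed children. Write $1,g_2,g_3$ for its anchored coefficients and $\omega$ for the latent variance. Then
$$g_2=\sigma_{23}/\sigma_{13},\qquad g_3=\sigma_{23}/\sigma_{12},\qquad \omega=\sigma_{12}/g_2,$$
and the diagonal of $\Sigma$ gives the observed noise variances. Thus $\mathcal G_3$ is solvable with slack $0$.

Suppose that $\mathcal G_{2r+1}$ is solvable with slack $0$, where $r\ge1$. We construct the next four graphs.

**Step 1.** Add a layer on any $r$ observed variables. By Lemmas 2 and 3, the result $\mathcal G_{2r+2}$ is solvable, and its slack is $1$. Let $A$ be the $r+1$ untouched indices and $B$ the other $r+1$ indices. By (3), the new covariance satisfies $\det\Sigma_{A,B}=0$.

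**Step 2.** Choose $a\in A$ and $s\in B$. Add a layer on $(i_1,\dots,i_r,a)$, in this order, where $\{i_1,\dots,i_r\}=B\setminus\{s\}$. The set $P$ of hidden indices meets both $A$ and $B$, so Lemma 2 gives $\det\Sigma_{P,R}\ne0$. By Lemma 3, the result $\mathcal G_{2r+3}$ is solvable, and its slack is $1$.

Put $B'=\{i_0,\dots,i_{r-1},s\}$. By (2), each variable indexed by $B'$ is, up to its own new noise term, a linear combination of the old variables indexed by $B$. The variables indexed by $A$ are unchanged, apart from new noise added to $X_a$. Hence $\Sigma'_{A,B'}$ is $\Sigma_{A,B}$ times a square matrix, and $\det\Sigma'_{A,B'}=0$. The observed indices are now $A\sqcup B'\sqcup\{i_r\}$, and the observed variable with index $a$ has exactly one parent.

**Step 3.** Apply Lemma 4 to this partition and this $a$. The result $\mathcal G_{2r+4}$ is solvable, with slack $1+1-2=0$.

**Step 4.** Add a layer on any $r+2$ observed variables. By Lemmas 2 and 3, the result $\mathcal G_{2r+5}$ is solvable, with slack $0$.

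This completes the induction, and Lemma 1 gives identifiability and property 3.

Observed variables remain childless throughout, and each variable receives exactly two children when it is hidden. Every new variable is created with at most two parents. An existing variable gains a parent only in Step 3, and it has just one beforehand. This proves properties 1 and 2. ∎

### A.4 Proof of Theorem 2

**Upper bound.** For every latent variable that has a latent parent, select one such parent. This gives a forest on the latent variables, whose trees have at most $h$ levels. For a tree $T$ with root $\rho$, put
$$x(T)=|\mathrm{Pa}(\rho)|+\sum_{v\in T}\big(|\mathrm{Ch}(v)|-2\big),$$
where parents and children are taken in $\mathcal G$. By Proposition 1, all terms are nonnegative and $x(T)\ge1$. The parents of roots are observed, so $\sum_Tx(T)\le e-2m$.

Let $k_j$ be the size of level $j$ of $T$, and let $x_j$ be the sum of $|\mathrm{Ch}(v)|-2$ over that level. Then $k_1=1$ and $k_{j+1}\le2k_j+x_j$. Hence $k_j\le2^{j-1}+2^{j-2}x(T)$ for $j\ge2$, and
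$$|T|\le(2^h-1)+(2^{h-1}-1)\,x(T)\le t_h\,x(T).$$
Summing over $T$ gives $m\le t_h(e-2m)$. Since $e\le\binom n2$, we get $m\le\frac{t_h}{2t_h+1}\binom n2$.

**A single tree.** Let $\Gamma_h$ be the tree with $h$ levels of latent variables followed by one level of observed leaves, in which the root has three children and every other latent variable has two. It has $t_h$ latent variables.

Fix anchors. For a node $v$, let $a(v)$ be the leaf reached by following anchors from $v$, with $a(v)=v$ for a leaf. Let $g_v$ be the anchored coefficient of the edge into $v$. For distinct siblings $v,v'$ with parent $z$,
$$\sigma_{a(v),a(v')}=g_vg_{v'}\operatorname{Var}(z)\ne0.\tag{4}$$
For each latent $v$ other than the root, fix a sibling $\bar v$, and let $v^+$ be its non-anchor child. The leaf $a(\bar v)$ is independent of all noise terms below $v$. Therefore
$$g_{v^+}=\frac{\sigma_{a(\bar v),a(v^+)}}{\sigma_{a(\bar v),a(v)}}.\tag{5}$$

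Call the pairs of leaves appearing in (4) and (5) *key pairs*. There are $t_h+2$ sibling pairs, and (5) adds one pair for each of $t_h-1$ nodes. So there are at most $2t_h+1$ key pairs, and every leaf belongs to one.

At the root, the three equations (4) give the coefficients as for $\mathcal G_3$. Equation (5) gives all other non-anchor coefficients, and (4) then gives the variance of every latent variable. The noise variance of the root is its variance. For another latent $v$ with parent $z$,
$$\operatorname{Var}\epsilon_v=\operatorname{Var}(v)-g_v^2\operatorname{Var}(z).\tag{6}$$
No denominator vanishes at any parameter. The key covariances thus determine all coefficients of $\Gamma_h$ up to group sign, everywhere.

**Packing the trees.** We use the graph case of the induced packing theorem of Frankl and Füredi [12]; see [16, Definition 2.6] for the terminology.

> Let $K$ be a fixed graph with $\kappa\ge1$ edges. As $n\to\infty$, there are $(1-o(1))\binom n2/\kappa$ copies of $K$ on subsets of $\{1,\dots,n\}$ such that no edge of one copy has both ends in the vertex set of another copy.

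Apply this to the graph of key pairs on the leaves of $\Gamma_h$. For each copy, attach a new set of $t_h$ latent variables to its observed variables according to $\Gamma_h$. This defines $\mathcal T_{h,n}$. It has depth $h$ and at least $(1-o(1))\frac{t_h}{2t_h+1}\binom n2$ latent variables.

Different trees have independent latent variables, so each off-diagonal covariance is the sum of the contributions of the trees containing both variables. A key pair receives a contribution from its own tree only. Hence (4)–(6) recover every tree at every parameter. The diagonal of $\Sigma$ then gives the observed noise variances. ∎

### A.5 Proof of Theorem 3

Since $q$ is odd, two variables from different groups lie in exactly one block. Their covariance is the product of their two coefficients in that block. Variables in the same group are uncorrelated. The formulas for $\mathcal G_3$, applied within blocks, show that $\mathcal B_q$ is solvable. It has $q^2$ latent variables and $4q^2$ edges.

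Up to renaming latent variables, there are finitely many competitors $\mathcal H$ with at most $4q^2$ edges. If $I(\mathcal H)\not\subseteq I(\mathcal B_q)$, some polynomial vanishes on all covariances of $\mathcal H$ but vanishes at $\Sigma(\theta)$ only for a null set of $\theta$. We discard these null sets.

Now suppose $I(\mathcal H)\subseteq I(\mathcal B_q)$. The height of $I(\mathcal H)$ is at least $\binom n2-4q^2$, which is the height of $I(\mathcal B_q)$. The two primes are therefore equal. We show that this forces $\mathcal H=\mathcal B_q$.

For a node $v$ of $\mathcal H$, let $D(v)$ be its set of observed descendants, including $v$ itself if it is observed. By the trek rule, $\sigma_{ab}\not\equiv0$ exactly when $a,b\in D(v)$ for some $v$. Thus $D(v)$ contains at most one variable from each group, and any two variables from different groups lie in some $D(v)$.

**(a) If $D(v)$ contains two members of a block, it contains a third.** Let the block be $\{a,b,c,d\}$, with $a,b\in D(v)$. The determinant of $\Sigma_{\{a,c\},\{b,d\}}$ vanishes identically in $\mathcal B_q$, and hence in $\mathcal H$.

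A trek is a pair of directed paths with a common source. The trek separation theorem [20] says that this vanishing implies the existence of a node $z$ with one of two properties. Either every trek between $\{a,c\}$ and $\{b,d\}$ contains $z$ on its path into $\{a,c\}$, or every such trek contains $z$ on its path into $\{b,d\}$.

In the first case, a trek between $c$ and $b$ shows that $c\in D(z)$. A trek between $a$ and $b$ with source $v$ shows that $D(z)\subseteq D(v)$. So $c\in D(v)$. In the second case, $d\in D(v)$ by symmetry.

**(b) If $|D(v)|\ge2$, then $D(v)$ lies in a single block.** Otherwise, by (a), two different blocks would each have three members in $D(v)$. They share at most one member, so $|D(v)|\ge5$. But there are only four groups.

**(c) If $a$ is observed, then $D(a)=\{a\}$.** Suppose $b\in D(a)$ and $b\ne a$. Choose $b'\ne b$ in the group of $b$. Some $D(v)$ contains $a$ and $b'$. It then contains both $b$ and $b'$, a contradiction.

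For a block $\beta$, let $U_\beta$ be the set of nodes $v$ with $D(v)\subseteq\beta$ and $|D(v)|\ge2$. These sets are disjoint, and by (c) they consist of latent variables. By (b), every $a\in\beta$ is a descendant of a node in $U_\beta$. By (c), a path from that node to $a$ contains an edge from $U_\beta$ to a node $v$ with $D(v)=\{a\}$. Select one such edge for each pair $(\beta,a)$.

The selected edges are distinct and number $4q^2$, so they are all the edges of $\mathcal H$. Their heads lie in no $U_\beta$ and are therefore childless. So the edge selected for $(\beta,a)$ ends at $a$ itself. By (a), each node of $U_\beta$ is the tail of at least three of the four edges selected for $\beta$. Hence $U_\beta$ is a single node whose children are the members of $\beta$. There are no isolated latent variables, so $\mathcal H=\mathcal B_q$. ∎

### A.6 Proof of Theorem 4

All constants below depend only on $h$ and $C$. Every leaf of a tree belongs to one of its key pairs, and different trees have different key pairs. An observed variable therefore belongs to at most $n-1$ trees. Their contributions are independent and have bounded variance, so $\sigma_{ii}\le c_1n$.

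Let $\hat\sigma_{ij}$ be the sample mean of $X_iX_j$. Bernstein's inequality for products of Gaussian variables [21, Sections 2.7–2.8] gives
$$\Pr\big(|\hat\sigma_{ij}-\sigma_{ij}|>s\,c_1n\big)\le2\exp(-c_2Ns^2)\qquad(0<s\le1).\tag{7}$$

Let $\psi$ be the map from the key covariances of one tree to its estimated coefficients. It is smooth on the open set where the denominators are nonzero and the computed latent noise variances are positive. At the true key covariances it returns the true coefficients up to group sign.

The key covariances arising from coefficients with absolute values in $[1/C,C]$ form a compact subset of that open set. So there is $c_3\in(0,c_1]$ such that errors of at most $c_3\gamma$ in the key covariances give relative errors of at most $\gamma$ in the coefficients. Apply (7) with $s=c_3\gamma/(c_1n)$ and take a union bound over the at most $\binom n2$ key pairs. ∎

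### A.7 Proof of Theorem 5

Write the observed vector under $\theta$ as $\sum_vw_v\epsilon_v$, where $w_v\in\mathbb R^n$ is the vector of total effects of node $v$. For latent $v$, put $\ell_v=w_v^T\Sigma^{-1}w_v$. Since $\Sigma\succeq\sum_{v\text{ latent}}w_vw_v^T$, we have $\sum_v\ell_v\le n$. Hence there is a set $U$ of at least $m/2$ latent variables with $\ell_v\le2n/m$.

For $v\in U$, obtain $\theta_v$ from $\theta$ by doubling the coefficients of edges out of $v$ and halving those of edges into $v$. For the observed variables, this has the same effect as doubling $\epsilon_v$. Thus $\Sigma(\theta_v)=\Sigma+3w_vw_v^T$, and
$$\mathrm{KL}(P_{\theta_v}\,\|\,P_\theta)=\tfrac12\big(3\ell_v-\log(1+3\ell_v)\big)\le\tfrac94\ell_v^2\le\frac{9n^2}{m^2}.$$

Take an edge out of $v$ with coefficient $f$ under $\theta$. Its absolute value is $2|f|$ under $\theta_v$, and at most $|f|$ under $\theta_u$ for $u\ne v$. No estimate is within relative error $1/4$ of both. The estimator therefore identifies a uniformly random $v\in U$ with probability at least $1/2$.

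The mutual information between $v$ and the sample is at most $N\max_{v\in U}\mathrm{KL}(P_{\theta_v}\|P_\theta)$. Fano's inequality [5] gives
$$\frac12\le\frac{9Nn^2/m^2+\log2}{\log(m/2)},$$
which rearranges to the claim. ∎

## B Extended Related Work

The ingredients of Proposition 1 are classical. Parameter counting and the three-children condition come from factor analysis [15, 1], and the redundancy of a latent variable with one child is familiar from marginal models [10].

The kernel computation in Lemma 3 is a form of instrumental variable estimation with errors in variables [17]. Recovering a network by removing its outermost part resembles the solution of the inverse problem for planar resistor networks [6]. What is new in Theorem 1 is the extremal question and a construction that meets the count for every $n$.

The key pairs of Appendix A.4 are a covariance version of the triplet covers used for tree metrics [9], and the packing theorem is due to Frankl and Füredi [12]. The reduction from sparsity to equality of ideals in Appendix A.5 is a standard dimension argument; see [2] for a recent study of sparsest representations among mixed graphs.

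## C Limitations

Theorem 1 concerns the best graph for each $n$ and does not decide whether a given graph is identifiable. We have not bounded the sample size needed for its bounded-degree graphs, since Theorem 4 covers only $\mathcal T_{h,n}$. For unknown structure, we determine the order $n^2$ but not the constant, which our results place between $1/16$ and $1/4$. The work is theoretical and reports no experiments.
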